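\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vl}{\underline{V}}

\begin{document}

\title{Exact Minimax Regret Treatment Choice with Binary Outcomes: A Sharp Threshold for Kernel Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study derives treatment rules that are exactly minimax regret, among all rules, when outcomes are binary and their conditional means are smooth in the covariates. Under an explicit condition, and at every sufficiently large sample size, a two-point prior is least favorable and the minimax regret rule is a kernel-weighted vote. When the condition is reversed, no linear threshold rule is minimax, even asymptotically. With unrestricted success probabilities, the condition says that smoothness divided by dimension exceeds $1.3177$, to four decimals. For Lipschitz means, we obtain exact rules in every dimension when the probabilities are sufficiently far from zero and one, or when treatment is assigned by coin toss. We also give conditions under which the exact Gaussian theory for convex centrosymmetric parameter spaces carries over to binary outcomes.
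\end{abstract}

\section{Introduction}

This study asks how a planner should use binary outcome data to decide whether to treat individuals with a given covariate value. Ishihara (2023) addresses the question for Lipschitz conditional means. He shows that the maximum regret of a plug-in rule with a nonnegative kernel is a maximum over two parameters, and uses this fact to select the bandwidth. His analysis leaves open whether a kernel rule is the right kind of rule, and which rule is best when all rules are allowed.

We study these questions for the Lipschitz class and for Taylor classes of any order $\beta$ in any dimension $d$. The answer depends on one explicit number $H$. If $H<1$, then for all sufficiently large $n$ the minimax regret \emph{equals} a two-point lower bound, with no remainder. It is attained by a weighted vote, whose weights are the inverse hyperbolic tangent of a soft-thresholded polynomial. In the Lipschitz case, this is a transformed triangular kernel with one bandwidth per arm. If $H>1$, every linear threshold rule loses a constant factor. Without restrictions on the success probabilities, the two cases are separated at $\beta/d\approx1.3177$. The usual regression discontinuity model with $\beta=2$ and $d=1$ therefore has an exact solution. We also prove an exact theorem for general convex centrosymmetric parameter spaces.

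With normal outcomes and known variances, Yata (2021) derives the minimax regret rule for such parameter spaces, building on Donoho (1994) and Stoye (2012). Ishihara and Kitagawa (2021) and Montiel Olea, Qiu, and Stoye (2026) study the Lipschitz case, and the latter obtain triangular weights. The soft-thresholded polynomials come from Sacks and Ylvisaker (1978); see also Armstrong and Koles\'ar (2018). For non-normal outcomes, Yata (2021) gives asymptotic results. Exact results need a different argument, because the distribution of a weighted sum of binary outcomes is discrete and is not determined by its mean.

For binary outcomes, Canner (1970), Schlag (2006), and Stoye (2009) obtain exact rules when no smoothing over covariates is involved. Stoye (2012) shows that pooling is optimal when a uniform bound on the variation of the conditional means is small enough. Like these authors, we verify a saddle point. Qiu and Stoye (2026) note that this approach is hard to scale, and Aradillas Fern\'andez et al.\ (2025) and Guggenberger and Huang (2025) develop numerical approximations instead. Ishihara, Sawada, and Yata (2025) solve a related estimation problem within a class of linear estimators. Our main tool is an inequality for the error probability of a weighted vote. It is a weighted counterpart of the theorem of Hoeffding (1956) that, for a given mean, equal success probabilities maximize the tails of an unweighted Bernoulli sum.

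Section 2 describes the model, and Section 3 states the results. Section 4 evaluates the thresholds and bandwidths, and Section 5 concludes. The appendices contain the proofs.

\section{Settings}

We observe independent outcomes $Y_1,\ldots,Y_n\in\{0,1\}$. Write $S_i\equiv2Y_i-1$ and $m_i\equiv E[S_i]$, so that $\bm S$ has probability mass function $p_{\bm m}(\bm s)\equiv\prod_i(1+m_is_i)/2$ on $\{-1,1\}^n$. Let $\tau$ be the welfare gain from treatment. The state $(\tau,\bm m)$ lies in a known set $\Theta$ that is compact, convex, and centrosymmetric ($\Theta=-\Theta$), and on which $\tau$ is not identically zero. The success probabilities lie in $[\kappa,1-\kappa]$ for a known $\kappa\in[0,1/2)$, where $\kappa=0$ means no restriction. Define
\[
B\equiv1-2\kappa,\qquad \rho_\kappa\equiv\sqrt{1-B^2}=2\sqrt{\kappa(1-\kappa)}.
\]

The leading case is the regression model $Y_i\sim Ber(\mu(D_i,X_i))$, with treatment $D_i\in\{0,1\}$, covariates $X_i\in\mathbb R^d$, and $\mu:\{0,1\}\times\mathbb R^d\to[\kappa,1-\kappa]$. The target covariate value is the origin, so $\tau=\mu(1,0)-\mu(0,0)$. Fix $C>0$. We consider two classes of functions.
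\begin{itemize}
\item \emph{Lipschitz class} (Ishihara, 2023): $|\mu(a,x)-\mu(a,x')|\le C\|x-x'\|$ for all $a,x,x'$. For this class we set $\beta=1$.
\item \emph{Taylor class of order $\beta>0$}: for each $a$, the function $\mu(a,\cdot)$ differs from some polynomial of degree less than $\beta$ by at most $C\|x\|^\beta$ at every $x$.
\end{itemize}
Except in Theorem \ref{thm:coin}, regret is evaluated conditionally on the design $\{D_i,X_i\}_{i=1}^n$.

\begin{Assumption}\label{ass:design}
One of the following holds.
\begin{itemize}
\item[(a)] The design is a realization of an i.i.d.\ sequence with $\Pr(D_i=a,X_i\in dx)=f_a(x)dx$. Each $f_a$ is bounded, the limit $f_a^0(y)\equiv\lim_{h\downarrow0}f_a(hy)$ exists for almost every $y$, and $f_a^0$ is positive on a set of positive measure.
\item[(b)] We have $d=1$, and each arm consists of $n/2$ equidistant points spanning $[-1,1]$. In this case we set $f_a^0\equiv1/4$.
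\end{itemize}
\end{Assumption}

Case (a) includes experiments, observational studies with overlap at the origin, and regression discontinuity designs with the origin on the cutoff. In this case, our statements hold for almost every realization of the design sequence. Case (b) is the design used in the numerical analysis of Ishihara (2023).

\section{Main Results}

\subsection{Welfare and regret}

A rule is any function $\delta:\{-1,1\}^n\to[0,1]$, giving the probability of choosing treatment. Its regret is $\tau\{1\{\tau\ge0\}-E_{\bm m}[\delta(\bm S)]\}$. Let $\overline R(\delta)$ be the maximum of the regret over $\Theta$, and let
\[
V\equiv\min_\delta\overline R(\delta),\qquad F_\delta(\bm m)\equiv E_{\bm m}[1-\delta(\bm S)].
\]
A rule is \emph{odd} if $\delta(-\bm s)=1-\delta(\bm s)$. For an odd rule, $\overline R(\delta)$ is the maximum of $\tau F_\delta(\bm m)$ over the states with $\tau>0$.

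A \emph{linear threshold rule} equals one when $\bm w\cdot\bm s+w_0>0$ and zero when $\bm w\cdot\bm s+w_0<0$, for some $(\bm w,w_0)\ne0$. It is unrestricted on ties. If $w_0=0$, we call it a \emph{vote with weights $\bm w$}. Plug-in rules based on kernel or local polynomial regression, with bandwidths that do not depend on the outcomes, are linear threshold rules.

Consider the prior that puts mass $1/2$ on each of $\pm(\tau,\bm m)$, where $\tau>0$. Its minimal Bayes regret is $\tau\alpha(\bm m)$, where $\alpha(\bm m)\equiv\frac12\sum_{\bm s}\min\{p_{\bm m}(\bm s),p_{-\bm m}(\bm s)\}$. Hence,
\begin{equation}\label{lower}
V\ \ge\ \Vl\ \equiv\ \max_{(\tau,\bm m)\in\Theta}\tau\,\alpha(\bm m).
\end{equation}
If all $|m_i|<1$, the log likelihood ratio is $2\bm w\cdot\bm s$ with $w_i=\artanh m_i$. The Bayes rules are then exactly the votes with weights $\bm w$, and every odd one satisfies $F_\delta(\bm m)=\alpha(\bm m)$. In particular, if $V=\Vl$ and such a state attains (\ref{lower}), then every minimax regret rule is a vote with these weights.

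\subsection{Minimax regret rule}

In the regression model, (\ref{lower}) reduces to a problem of fixed dimension. Let $\soft(x,t)\equiv\sgn(x)(|x|-t)_+$. For a pair $P=(P_1,P_0)$ of polynomials of degree less than $\beta$, set $m_i(P)\equiv\soft(P_{D_i}(X_i),2C\|X_i\|^\beta)$. Then
\begin{equation}\label{program}
\Vl\ =\ \max_P\ \frac{P_1(0)-P_0(0)}2\,\alpha(\bm m(P))
\quad\text{s.t.}\quad\sup_{a,x}|\soft(P_a(x),2C\|x\|^\beta)|\le B.
\end{equation}
To see this, let $P_a$ be the Taylor polynomial of $2\mu(a,\cdot)-1$. Replacing $2\mu(a,x)-1$ with $\soft(P_a(x),2C\|x\|^\beta)$ preserves $\tau$, stays in the class, and weakly reduces every $|m_i|$. It cannot reduce $\alpha$, because the new experiment is obtained from the old one by flipping signs at random.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Lambda(\sigma)\equiv\phi(\sigma)/\Phi(-\sigma)$. For $\sigma>0$ and $\rho\in[0,1]$, define
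\begin{equation}\label{H}
H(\sigma,\rho)\ \equiv\ \sup_{x\ge0}\ \frac{\{1-\Lambda(\sigma)(\sigma+\rho x)\}_+\,\Phi(x)}{\Phi(-\sigma)}.
\end{equation}
This function is continuous and is nonincreasing in $\rho$, with $H(\sigma,0)=\{1-\sigma\Lambda(\sigma)\}_+/\Phi(-\sigma)$. Finally, let
\[
r\equiv\frac{2\beta}{2\beta+d},\qquad\text{and let $\sigma_r$ solve }\ \sigma_r\Lambda(\sigma_r)=r.
\]
Because $\sigma\Lambda(\sigma)$ is increasing and equals one at $\sigma_1\approx0.752$, we have $0<\sigma_r<\sigma_1$.

\begin{Theorem}\label{thm:main}
Consider the Lipschitz class or a Taylor class, and let Assumption \ref{ass:design} hold.
\begin{itemize}
\item[(i)] Suppose $H(\sigma_r,\rho_\kappa)<1$. For all sufficiently large $n$, we have $V=\Vl$, and for any solution $P^*$ of (\ref{program}), some odd vote with weights
\begin{equation}\label{weights}
w_i=\artanh\left\{\soft\left(P^*_{D_i}(X_i),\,2C\|X_i\|^\beta\right)\right\}
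\end{equation}
is minimax regret among all rules. Every minimax regret rule is a vote with these weights.
\item[(ii)] Suppose $H(\sigma_r,\rho_\kappa)>1$. There is $c>0$ such that, for all sufficiently large $n$, we have $V>\Vl$ and $\overline R(\delta)\ge(1+c)V$ for every linear threshold rule $\delta$.
\end{itemize}
\end{Theorem}

For $\kappa=0$, the condition $H(\sigma_r,0)<1$ reads $\sigma_r\Lambda(\sigma_r)>\Phi(\sigma_r)$. The function $\sigma\Lambda(\sigma)-\Phi(\sigma)$ is strictly increasing on $[0,\infty)$, and its zero $\sigma_c\approx0.5975$ solves $\sigma\phi(\sigma)=\Phi(\sigma)\Phi(-\sigma)$. Thus the condition is $r>\Phi(\sigma_c)$, which gives the following corollary.

\begin{Corollary}
Let $\kappa=0$. Part (i) of Theorem \ref{thm:main} applies if
\[
\frac\beta d\ >\ \frac{\Phi(\sigma_c)}{2\Phi(-\sigma_c)}\ \approx\ 1.3177,
\]
and part (ii) applies if the inequality is reversed.
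\end{Corollary}

The threshold reflects two ways in which a vote can fail. When the success probabilities are near $1/2$, noise is largest, and this case produces the bound $\Vl$. When they are near zero or one, noise almost vanishes, so a biased vote can be wrong with probability close to one. Its regret can then be as large as its maximum bias. The number $H$ is the limiting ratio of the second kind of regret to the first.

For the Lipschitz class, $P_1^*$ and $P_0^*$ are constants, and (\ref{weights}) becomes
\[
w_i=(2D_i-1)\artanh\{2C(h_{D_i}-\|X_i\|)_+\}
\]
for two bandwidths $h_1$ and $h_0$. In general, the rule is obtained as follows.
\begin{itemize}
\item[\textbf{1.}] Solve (\ref{program}) and form the weights (\ref{weights}).
\item[\textbf{2.}] Treat if $\bm w\cdot\bm S>0$, and do not treat if $\bm w\cdot\bm S<0$.
\item[\textbf{3.}] On ties, choose probabilities that satisfy the linear restrictions in Step 3 of the proof. These make the regret stationary in the polynomial coefficients at $P^*$.
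\end{itemize}

The Lipschitz class with $\kappa=0$ falls under part (ii). It nevertheless has an exact solution in every dimension under the random assignment scheme of Stoye (2009).

\begin{Theorem}\label{thm:coin}
Consider the Lipschitz class with $\kappa=0$. Suppose that the covariates alone satisfy the single-arm version of Assumption \ref{ass:design}, that the $D_i$ are independent fair coin tosses, and that regret is averaged over them. Let $m_i(t)\equiv(t-2C\|X_i\|)_+$, and let $t^*$ maximize $t\,\alpha(\bm m(t))$ over $[0,1]$. For all sufficiently large $n$, the minimax regret over all rules based on $\{Y_i,D_i\}_{i=1}^n$ equals $t^*\alpha(\bm m(t^*))$. It is attained by following the sign of
\[
\sum_{i=1}^n(2D_i-1)(2Y_i-1)\artanh m_i(t^*),
\]
with suitable tie-breaking.
\end{Theorem}

\subsection{General parameter spaces}

We now allow any compact, convex, and centrosymmetric $\Theta$, for which the worst case need not belong to a family of fixed dimension. Call $\bm w\in\mathbb R^n$ \emph{$(\gamma,\eps,U)$-regular} if $\gamma\le\|\bm w\|\le1$, $\max_i|w_i|\le\eps$, $2/\eps\le U\le\eps^{-3}$, and
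\begin{equation}\label{nonlattice}
\sum_{i=1}^n\sin^2(uw_i)\ \ge\ \gamma\eps^{-2}\qquad\text{for all }u\in[1/\eps,U].
\end{equation}
Here $\eps^{-2}$ is an effective sample size, and (\ref{nonlattice}) says that the weights are not close to a coarse lattice.

Let $(\tau_G,\bm v)$ maximize $\tau\Phi(-\|\bm m\|)$ over $\Theta$. When $\bm v\ne0$, the states $\pm(\tau_G,\bm v)$ are least favorable in the Gaussian model $\bm S\sim N(\bm m,I_n)$, where $1\{\bm v\cdot\bm S\ge0\}$ is minimax regret (Yata, 2021). The hypotheses of the next theorem involve only this Gaussian solution and $\kappa$.

\begin{Theorem}\label{thm:convex}
For each $\gamma\in(0,1)$, there are $\eps_1,K_1>0$, depending only on $\gamma$, with the following property. Suppose that $\bm v$ is $(\gamma,\eps,U)$-regular, and that
\[
\eps\le\eps_1,\qquad\frac{K_1}{\min_iv_i^2}\le U\le\frac1{K_1\eps^3},\qquad H(\|\bm v\|,\rho_\kappa)\le1-\gamma.
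\]
Then $V=\Vl$. Moreover, (\ref{lower}) has a maximizer $(\tau^*,\bm m^*)$ with $\|\bm m^*-\bm v\|\le K_1\eps^2$, and some odd vote with weights $\artanh m_i^*$ is minimax regret.
\end{Theorem}

For example, let $\Theta=\{(\bm a\cdot\bm m,\bm m):\bm m\in\mathcal L\cap[-1,1]^n\}$, where $\mathcal L$ is a subspace of any dimension that contains $\bm a$. This covers a coefficient in a linear probability model, with $\bm a$ the least squares weights. It also covers a weighted average effect under unrestricted heterogeneity. Here $\bm v=\sigma_1\bm a/\|\bm a\|$ and $H=0$, so only the conditions on the size and spread of the weights remain.

All three theorems rest on the following result. Write $\rho_{\bm w}(\bm m)^2\equiv\sum_iw_i^2(1-m_i^2)/\|\bm w\|^2$.

\begin{Theorem}\label{thm:ineq}
For each $\gamma\in(0,1)$, there are $\eps_0,c,K>0$, depending only on $\gamma$, with the following property. Let $\bm w$ be $(\gamma,\eps,U)$-regular with $\eps\le\eps_0$, and let $\delta$ be any vote with weights $\bm w$. Put $\sigma=\|\bm w\|$, $m_i^*=\tanh w_i$, $F=F_\delta$, and $\bm g=-\nabla F(\bm m^*)/F(\bm m^*)$.
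\begin{itemize}
\item[(a)] We can write $\bm g=\lambda\bm w+\bm g^{(1)}+\bm g^{(2)}$, where
\[
|\lambda-\Lambda(\sigma)/\sigma|\le K(\eps^2+1/U),\qquad|g_i^{(1)}|\le K|w_i|^3,\qquad\|\bm g^{(2)}\|\le K/U.
\]
\item[(b)] Let $\bm m\in[-1,1]^n$ and $\bm\Delta=\bm m-\bm m^*$. If $\bm w\cdot\bm m\ge\gamma$ or $H(\sigma,\rho_{\bm w}(\bm m))\le1-\gamma$, then
\begin{equation}\label{key}
(1+\bm g\cdot\bm\Delta)_+\,\frac{F(\bm m)}{F(\bm m^*)}\ \le\ 1-c\sum_{i=1}^nw_i^2\Delta_i^2+\frac KU\|\bm\Delta\|^2.
\end{equation}
\end{itemize}
\end{Theorem}

A normal approximation would leave an additive error in (\ref{key}), and so would give only approximate minimaxity. Here the error is quadratic in $\bm\Delta$ and can be absorbed by the negative term.

\begin{Remark}
The exact results extend to outcomes in $[0,1]$ with the same restrictions on the means. As in Schlag (2006) and Stoye (2009), replace $Y_i$ with an independent $Ber(Y_i)$ draw before voting. The maximum regret is unchanged, and the lower bound still holds because binary outcomes form a submodel.
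\end{Remark}

\begin{Remark}
We do not give a numerical value for the sample size at which exactness begins. At any given $n$, however, the equality $\overline R(\delta)=\Vl$ certifies that $\delta$ is minimax regret. For the rule in Theorem \ref{thm:main}, Step 3 of the proof reduces $\overline R(\delta)$ to a maximum over polynomial coefficients. In the Lipschitz case, this is the two-parameter calculation of Ishihara (2023).
\end{Remark}

\section{Numerical Examples}

This section evaluates the constants in Theorem \ref{thm:main}. When $H(\sigma_r,0)>1$, it follows from (\ref{H}) that part (i) applies for $\kappa>\kappa_c$ and part (ii) applies for $\kappa<\kappa_c$, where
\[
\rho_{\kappa_c}=\sup_{x>0}\frac{1-r-\Phi(-\sigma_r)/\Phi(x)}{\Lambda(\sigma_r)\,x}.
\]
Table 1 reports rounded values. The required restriction is mild. For example, the Lipschitz class with up to three covariates has an exact solution if the success probabilities lie in $[0.01,0.99]$.

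\begin{table}[htb]
\caption{Thresholds for exact minimaxity}
\begin{center}
\begin{tabular}{c c c c c c c}\hline
$\beta/d$ & $2$ & $1$ & $1/2$ & $1/3$ & $1/5$ & $1/10$\\ \hline\hline
$\sigma_r$ & 0.642 & 0.562 & 0.452 & 0.379 & 0.289 & 0.182\\
$H(\sigma_r,0)$ & 0.77 & 1.16 & 1.54 & 1.70 & 1.85 & 1.95\\
$\kappa_c$ & none & 0.00007 & 0.0026 & 0.0085 & 0.026 & 0.072\\ \hline
\end{tabular}
\end{center}
\end{table}

Next, take the Lipschitz class with the equidistant design. By symmetry and strict convexity, the limit problem in Step 1 of the proof gives both arms the same bandwidth. We then have $\|\bm m(P^*)\|^2\sim4C^2h_a^3n/3$ and $\tau^*\sim2Ch_a$, so
\[
h_a\sim\left(\frac{3\sigma_{2/3}^2}{4C^2n}\right)^{1/3}\approx0.619\,(C^2n)^{-1/3},\qquad V\sim2Ch_a\Phi(-\sigma_{2/3})\approx0.355\,(C/n)^{1/3}.
\]
For $n=200$ and $C=0.1,0.2,0.3$, these triangular kernels have standard deviations $0.20$, $0.13$, and $0.10$. The Gaussian-kernel bandwidths reported by Ishihara (2023) are $0.22$, $0.13$, and $0.09$. The states that prove part (ii) in this design have probabilities within about $10^{-4}$ of zero or one, so we would not expect them to matter at such sample sizes.

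\section{Conclusion}

We derived exact minimax regret rules for binary outcomes under smoothness restrictions, and gave sufficient conditions for exactness over general convex centrosymmetric parameter spaces. For smoothness classes, a single number determines whether a kernel-weighted vote is exactly optimal in all large samples or every linear threshold rule loses a constant factor. We have not settled the boundary case $H=1$, or found the exact rule when $H>1$.

\clearpage
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix 1: Proofs of Theorems \ref{thm:main}--\ref{thm:convex} and Lemmas \ref{lem:ties}--\ref{lem:design}}

The letters $c$ and $K$ denote positive constants that may change between occurrences and do not depend on $n$ or the state. For $\sigma>0$, we have
\begin{equation}\label{gauss}
\{1+\Lambda(\sigma)(y-\sigma)\}_+\Phi(-y)\le\Phi(-\sigma),\quad\text{with equality only at }y=\sigma,
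\end{equation}
because the left side is strictly log-concave where it is positive and is stationary at $y=\sigma$. In particular, $H(\sigma,1)<1$. The two lemmas used below appear at the end of this appendix.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $h=n^{-1/(2\beta+d)}$, $N=nh^d=h^{-2\beta}$, and $y_i=X_i/h$. Parametrize the polynomials by $P_a(x)=N^{-1/2}\bm z(a,x/h)\cdot\bm b$, where $\bm z(a,y)$ lists the monomials of degree less than $\beta$, interacted with the two arm indicators. Define $\bm z_i=\bm z(D_i,y_i)$ and
\[
M_{\bm b}(a,y)=\soft(\bm z(a,y)\cdot\bm b,\,2C\|y\|^\beta),\qquad L(\bm b)=\tfrac12\{\bm z(1,0)-\bm z(0,0)\}\cdot\bm b.
\]
The corresponding state has $\tau=N^{-1/2}L(\bm b)$ and $m_i(\bm b)=N^{-1/2}M_{\bm b}(D_i,y_i)$. For $\bm b$ in a bounded set, the functions $M_{\bm b}$ are uniformly bounded and have a common compact support. Hence any bounded set of $\bm b$ is eventually feasible in (\ref{program}). Let $\nu_n$ put mass $1/N$ on each $(D_i,y_i)$, and let $\nu(a,dy)=f_a^0(y)dy$. Note that $f_a^0$ is constant along rays from the origin.

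\medskip\noindent\emph{Step 1: The limit problem.}
Let $Q(\bm b)=\int M_{\bm b}^2d\nu$. Along almost every ray, a nonzero polynomial of degree less than $\beta$ exceeds $2C\|y\|^\beta$ in absolute value near the origin. Thus $Q(\bm b)>0$ for $\bm b\ne0$. By Lemma \ref{lem:design} and the Lindeberg theorem, locally uniformly in $\bm b$,
\[
\|\bm m(\bm b)\|^2\to Q(\bm b),\qquad L(\bm b)\alpha(\bm m(\bm b))\to J(\bm b)\equiv L(\bm b)\Phi(-Q(\bm b)^{1/2}).
\]
Since $|M_{t\bm b}|\ge t|M_{\bm b}|$ for $t\ge1$, we have $\|\bm m(\bm b)\|\ge c\|\bm b\|$ for $\|\bm b\|\ge1$. Also, $\alpha(\bm m)\le\sum_{\bm s}(p_{\bm m}p_{-\bm m})^{1/2}\le\exp(-\|\bm m\|^2/2)$. Therefore any maximizers $\bm b_n$ of (\ref{program}) are bounded. It suffices to prove each claim along subsequences on which $\bm b_n$ converges. The limit $\bm b_\infty$ maximizes $J$, and $J(\bm b_\infty)>0$.

Both polynomials in $\bm b_\infty$ are nonzero. Otherwise, replacing the zero polynomial with a small constant $\pm t$ would raise $L$ by $t/2$ and $Q$ by only $O(t^2)$. Next we rescale, as in Donoho and Low (1992). Replacing each polynomial $P(y)$ with $t^\beta P(y/t)$ multiplies $L$ by $t^\beta$ and $Q$ by $t^{2\beta+d}$. Hence $Q(\bm b_\infty)^{1/2}$ maximizes $\sigma^r\Phi(-\sigma)$, so it equals $\sigma_r$.

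Write $(\tau^*,\bm m^*)$ for the state given by $\bm b_n$, and let $w_i=\artanh m_i^*$ and $\sigma=\|\bm w\|$. Then $\sigma\to\sigma_r$ and $\Vl/\tau^*\to\Phi(-\sigma_r)$. Let $\mathcal A=\{i:|\bm z_i\cdot\bm b_n|\ge2C\|y_i\|^\beta\}$, which contains the support of $\bm w$. The $y_i$ with $i\in\mathcal A$ are bounded, and the matrix $\int M_{\bm b_\infty}^2\bm z\bm z'd\nu$ is positive definite. Lemma \ref{lem:design} therefore gives
\begin{equation}\label{gram}
|\mathcal A|\le KN,\qquad\max_{i\in\mathcal A}\|\bm z_i\|\le K,\qquad\sum_iw_i^2(\bm z_i\cdot\bm e)^2\ge c\|\bm e\|^2\ \text{ for all }\bm e.
\end{equation}

\medskip\noindent\emph{Step 2: Regularity of the weights.}
Take $K_0>\sup|M_{\bm b_\infty}|$, $\eps=K_0N^{-1/2}$, and $U=N^{5/4}$. We claim that $\bm w$ is $(\gamma,\eps,U)$-regular for some fixed $\gamma$ and all large $n$. Only (\ref{nonlattice}) needs proof. For $u\in[1/\eps,U]$, put $t=uN^{-1/2}\in[1/K_0,N^{3/4}]$. Because $u|w_i-m_i^*|=O(N^{-1/4})$, Lemma \ref{lem:design} gives, uniformly in $u$,
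\[
N^{-1}\sum_i\sin^2(uw_i)=\int\sin^2(tM_{\bm b_n})d\nu+o(1).
\]
Consider any $t_n\to t_\infty\in[1/K_0,\infty]$. Almost every ray contains a compact interval, away from the origin, on which both $M_{\bm b_\infty}$ and its radial derivative are nonzero. On that interval, $M_{\bm b_n}\to M_{\bm b_\infty}$ with two derivatives. The integral of $\sin^2(t_nM_{\bm b_n})$ over the interval has a positive limit. This follows from continuity if $t_\infty<\infty$. If $t_\infty=\infty$, it follows from $2\sin^2x=1-\cos2x$ and integration by parts. Polar coordinates and Fatou's lemma now give $\liminf\int\sin^2(t_nM_{\bm b_n})d\nu>0$, which proves the claim.

\medskip\noindent\emph{Step 3: Ties and the worst case.}
For $i\in\mathcal A$ with $y_i\ne0$, put $\xi_i=\sgn(\bm z_i\cdot\bm b_n)\in\{-1,1\}$. Let $\mathcal T$ be the set of odd votes with weights $\bm w$ that depend only on the coordinates in $\mathcal A$ and are nondecreasing in each such $\xi_is_i$. This set is compact and convex.

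Fix $n$ and a direction $\bm e$. Let $\delta_t$ be the vote with weights $\artanh m_i(\bm b_n+tN^{1/2}\bm e)$ that tosses a fair coin on ties. For small $t>0$, it belongs to $\mathcal T$. On every coordinate that it uses, $m_i(\bm b_n+tN^{1/2}\bm e)=m_i^*+t\dot m_i$, where $\dot m_i=(\bm z_i\cdot\bm e)1\{i\in\mathcal A\}$. The optimality of $\bm b_n$ thus implies
\[
\{\tau^*+tL(\bm e)\}F_{\delta_t}(\bm m^*+t\dot{\bm m})\le\Vl=\tau^*F_{\delta_t}(\bm m^*).
\]
Apply Lemma \ref{lem:ties} to the directions with $\|\bm e\|\le1$. Because this set is symmetric, we obtain $\delta^*\in\mathcal T$ for which, with $F=F_{\delta^*}$ and $\bm g=-\nabla F(\bm m^*)/F(\bm m^*)$,
\begin{equation}\label{foc}
L(\bm e)/\tau^*=\sum_{i\in\mathcal A}g_i\,\bm z_i\cdot\bm e\qquad\text{for all }\bm e.
\end{equation}

We next use the monotonicity argument of Ishihara (2023), allowing for signed weights. Take any state $(\tau,\bm m)$, let $\bm b$ represent the Taylor polynomials of $2\mu-1$, and put $\bm e=N^{-1/2}(\bm b-\bm b_n)$. Then $\tau=\tau^*+L(\bm e)$. For $i\in\mathcal A$, let $\bar m_i=m_i^*+\bm z_i\cdot\bm e$, and let $\tilde m_i$ be the point of $[-B,B]$ nearest to $\bar m_i$. Set $\tilde m_i=0$ for $i\notin\mathcal A$. For $i\in\mathcal A$, the smoothness restriction and $|m_i|\le B$ imply $\xi_i\bar m_i\le\xi_i\tilde m_i\le\xi_im_i$ if $y_i\ne0$, and $\bar m_i=\tilde m_i=m_i$ if $y_i=0$. Since $\delta^*\in\mathcal T$, we have $\xi_ig_i\ge0$, and $g_i=0$ outside $\mathcal A$. Together with (\ref{foc}), this yields
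\begin{equation}\label{reduce}
F(\bm m)\le F(\tilde{\bm m}),\qquad\tau/\tau^*\le1+\bm g\cdot(\tilde{\bm m}-\bm m^*)\le1+\bm g\cdot(\bm m-\bm m^*).
\end{equation}

\medskip\noindent\emph{Step 4: Proof of (i).}
We have $\rho_{\bm w}(\tilde{\bm m})\ge\rho_\kappa$. After reducing $\gamma$ if necessary, Theorem \ref{thm:ineq}(b) therefore applies to $\tilde{\bm m}$ for all states and all large $n$. Put $\bm\Delta=\tilde{\bm m}-\bm m^*$. Once $\eps\le B/2$, we have
\[
\min\{|\bm z_i\cdot\bm e|,B/2\}\le|\Delta_i|\le\min\{|\bm z_i\cdot\bm e|,2\}\qquad\text{for }i\in\mathcal A,
\]
and $\Delta_i=0$ otherwise. By (\ref{gram}),
\[
\sum_iw_i^2\Delta_i^2\ge c\min\{\|\bm e\|^2,1\},\qquad\|\bm\Delta\|^2/U\le KN^{-1/4}\min\{\|\bm e\|^2,1\}.
\]
For large $n$, the right side of (\ref{key}) is thus at most one for every state. By (\ref{reduce}), $\tau F(\bm m)\le\tau^*F(\bm m^*)=\Vl$ whenever $\tau>0$. Since $\delta^*$ is odd, $\overline R(\delta^*)=\Vl=V$. The last claim in (i) follows from the discussion after (\ref{lower}).

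\medskip\noindent\emph{Step 5: A comparison rule.}
We show that $V\le(1+o(1))\Vl$ for any value of $H$. The rule adds Gaussian noise to the vote, a device used under partial identification by Stoye (2012) and Yata (2021). First, Theorem \ref{thm:ineq}(a) and (\ref{gram}) give
\begin{equation}\label{l1}
\sum_i|g_i-\lambda w_i|\le K\eps+KN^{1/2}/U\to0,\qquad\lambda\to\Lambda(\sigma_r)/\sigma_r.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the space of vectors $(w_i\bm z_i\cdot\bm e)_{i=1}^n$, whose dimension is fixed. Write $\circ$ for the coordinatewise product. In every state, $\bm w\circ\bm m$ is within $O(\eps)$ of this space, and $E\|\Pi\{\bm w\circ(\bm S-\bm m)\}\|^2=O(\eps^2)$. Hence $\hat\eta\equiv\|\Pi(\bm w\circ\bm S)\|\le1$ is uniformly consistent for $\|\bm w\circ\bm m\|$.

Consider the odd rule that treats when $\bm w\cdot\bm S+\hat\eta Z>0$, where $Z$ is an independent standard normal variable and ties are broken by a fair coin. The variance of $\bm w\cdot\bm S$ is $\sigma^2-\|\bm w\circ\bm m\|^2$. Along any sequence of states, $\bm w\cdot(\bm S-\bm m)+\hat\eta Z$ therefore converges in distribution to $N(0,\sigma_r^2)$. Suppose that $\tau>0$ and $\bm w\cdot\bm m/\sigma\to y$. If $y$ is finite, (\ref{reduce}) and (\ref{l1}) show that the regret divided by $\tau^*$ has limit superior at most $\{1+\Lambda(\sigma_r)(y-\sigma_r)\}_+\Phi(-y)$. If $y=+\infty$, this ratio tends to zero by Chebyshev's inequality. The case $y=-\infty$ contradicts $\tau>0$. The claim follows from (\ref{gauss}).

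\medskip\noindent\emph{Step 6: Proof of (ii).}
Suppose that, along a subsequence, linear threshold rules $\delta_n$ satisfy $\overline R(\delta_n)\le(1+o(1))\Vl$. We derive a contradiction. This proves the claim about linear threshold rules by Step 5. It also proves $V>\Vl$, because a rule attaining $\Vl$ must be a vote with weights $\bm w$.

Let $\delta_n$ follow the sign of $T'=\bm q\cdot\bm S+q_0$, where $\|\bm q\|^2+q_0^2=1$, and let $T=\bm w\cdot\bm S$. We have $p_{\pm\bm m^*}(\bm s)=2^{-n}\exp(\pm\bm w\cdot\bm s)/\prod_i\cosh w_i$. Under the two-point prior, the Bayes regret of $\delta_n$ therefore exceeds $\Vl$ by at least
\[
\tau^*E_{\bm0}\left[|\sinh T|\,1\{TT'<0\}\right]\Big/\prod_i\cosh w_i.
\]
The denominator is bounded, and $T$ is asymptotically $N(0,\sigma_r^2)$ under $\bm m=\bm0$. Hence $\Pr_{\bm0}(TT'<0)\to0$.

Write $\bm q=\eta\bm w/\sigma+\bm q^\perp$, where $\bm q^\perp\cdot\bm w=0$. Along a further subsequence, $\eta\to\eta_\infty$, and $(T/\sigma,\bm q^\perp\cdot\bm S+q_0)$ converges in distribution under $\bm m=\bm0$ to some $(Z,Z')$. Bounded fourth moments give $E[Z'^2]=1-\eta_\infty^2$. Moreover, $Z$ and $Z'$ are independent. Indeed, at most $1/\eps$ coordinates have $|q_i^\perp|>\sqrt\eps$, and they contribute at most $\eps$ to the variance of $T$. On the other coordinates, the bivariate Lindeberg theorem applies, with covariance $O(\sqrt\eps)$. Now $Z(\eta_\infty Z+Z')\ge0$ almost surely. Considering small values of $Z$ of either sign, we find $Z'=0$ and then $\eta_\infty=1$. Thus,
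\begin{equation}\label{close}
\|\bm q-\bm w/\sigma\|\to0,\qquad q_0\to0.
\end{equation}

Because $H(\sigma_r,\rho_\kappa)>1$, there is $x_0>0$ such that, with the convention $\Phi(x_0/0)=1$,
\begin{equation}\label{bad}
\{1-\Lambda(\sigma_r)(\sigma_r+x_0)\}\,\Phi(x_0/\rho_\kappa)>\Phi(-\sigma_r).
\end{equation}
Put $t=L(\bm b_\infty)\Lambda(\sigma_r)(\sigma_r+x_0)$. For a large fixed $R$, define
\[
M^\circ(a,y)=M_{\bm b_n}(a,y)-(2a-1)\,t\min\{1,(2-\|y\|/R)_+\}.
\]
Let $2\mu(a,x)-1=\omega_n+N^{-1/2}M^\circ(a,x/h)$, where $|\omega_n|=B-N^{-1/2}\sup|M^\circ|$ and the sign is chosen so that $\omega_n\sum_iq_i\le0$.

This $\mu$ belongs to the class if $R$ is large enough. For the Taylor class, compare $M^\circ$ with the polynomial $\bm z(a,y)\cdot\bm b_n-(2a-1)t$. The remainder is unchanged for $\|y\|\le R$, and is at most $|\bm z(a,y)\cdot\bm b_n|+t\le2C\|y\|^\beta$ for $\|y\|>R$. For the Lipschitz class, the two terms of $M^\circ$ are $2C$-Lipschitz functions of $\|y\|$ that vary on disjoint ranges.

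In this state, $\tau/\tau^*\to1-\Lambda(\sigma_r)(\sigma_r+x_0)$. Let $m_i^\circ=N^{-1/2}M^\circ(D_i,y_i)$, so that $\|\bm m^\circ\|\le K$. Apply (\ref{foc}) to the pair of constant polynomials $(1,-1)$ and use (\ref{l1}). This gives
\[
N^{-1/2}\sum_i(2D_i-1)w_i\to\frac{\sigma_r}{\Lambda(\sigma_r)L(\bm b_\infty)},\qquad\text{and hence}\quad\bm w\cdot\bm m^\circ\to-\sigma_rx_0.
\]
By (\ref{close}), $E[T']\le\bm q\cdot\bm m^\circ+q_0\to-x_0$. Also, $\mathrm{Var}(T')\to\rho_\kappa^2$ and $\max_i|q_i|\to0$. It follows that $\liminf\Pr(T'<0)\ge\Phi(x_0/\rho_\kappa)$. By (\ref{bad}), $\liminf\overline R(\delta_n)/\Vl>1$, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coin}]
In this proof, let $S_i=(2D_i-1)(2Y_i-1)$. These are independent signs with means $m_i=\mu(1,X_i)-\mu(0,X_i)$, so $|m_i-\tau|\le2C\|X_i\|$. In the two states
\[
\mu(a,x)=\tfrac12\{1\pm(2a-1)(t^*-2C\|x\|)_+\},
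\]
the likelihood of $(Y_i,D_i)$ is $\{1\pm m_i(t^*)S_i\}/4$. Hence $t^*\alpha(\bm m(t^*))$ is a lower bound for all rules.

For the upper bound, apply Steps 1--4 above with a single arm, $\beta=1$, $B=1$, $\bm z=1$, and $L(b)=b$. Only the hypothesis of Theorem \ref{thm:ineq}(b) in Step 4 needs a new argument. For $\tau>0$, we have $\tilde m_i=\tau+O(\eps)$ uniformly on $\mathcal A$. The weights are nonnegative, with $\sum_iw_i\ge\sigma^2/\eps$. Thus either $\bm w\cdot\tilde{\bm m}\ge\gamma$ or $\tau=O(\eps)$. In the latter case, $\rho_{\bm w}(\tilde{\bm m})\to1$ uniformly. Since $H(\sigma_r,1)<1$, the hypothesis holds for small fixed $\gamma$ and all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Let $\Psi(\bm m)=-\log\Phi(-\|\bm m\|)$, so that $\nabla\Psi(\bm m)=\Lambda(\|\bm m\|)\bm m/\|\bm m\|$. The first-order condition for $(\tau_G,\bm v)$ is
\begin{equation}\label{focG}
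\tau/\tau_G\le1+\nabla\Psi(\bm v)\cdot(\bm m-\bm v)\qquad\text{for all }(\tau,\bm m)\in\Theta.
\end{equation}
Evaluating it at the origin gives $\|\bm v\|\le\sigma_1<1$. We choose a constant $K_2$ below, then $K_1$ large, and then $\eps_1$ small. Let $(\tau^*,\bm m^*)$ maximize $\tau\alpha(\bm m)$ over
\[
\Theta'=\{(\tau,\bm m)\in\Theta:\|\bm m-\bm v\|\le K_2\eps^2\},
\]
and put $w_i=\artanh m_i^*$. Then $\tau^*>0$, $\max_i|w_i|\le2\eps$, and $\|\bm w-\bm m^*\|\le4\eps^2$.

For $u\in[1/(2\eps),U]$, the vector $(\sin uv_i)_i$ has norm at least $\gamma/(5\eps)$. This follows from (\ref{nonlattice}) and from $\sin^2x\ge x^2/5$ for $|x|\le2$. Replacing $\bm v$ with $\bm w$ changes the norm by at most $U(K_2+4)\eps^2\le\gamma/(10\eps)$. Hence $\bm w$ is $(\gamma^2/25,2\eps,U)$-regular.

Apply Lemma \ref{lem:ties} to the set of all odd votes with weights $\bm w$ and the directions $\Theta'-(\tau^*,\bm m^*)$. Its hypothesis holds if $\delta_t$ is the vote with weights $\artanh(m_i^*+t\dot m_i)$ that tosses a fair coin on ties. We obtain a vote $\delta^*$ such that
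\begin{equation}\label{focB}
\tau/\tau^*\le1+\bm g\cdot(\bm m-\bm m^*)\qquad\text{for all }(\tau,\bm m)\in\Theta'.
\end{equation}
Add (\ref{focG}) at $(\tau^*,\bm m^*)$ to (\ref{focB}) at $(\tau_G,\bm v)$. Since $x+1/x\ge2$ for $x>0$, we get $\{\nabla\Psi(\bm v)-\bm g\}\cdot(\bm m^*-\bm v)\ge0$.

The Hessian of $\Psi$ has eigenvalues $\Lambda'(\|\bm m\|)$ and $\Lambda(\|\bm m\|)/\|\bm m\|$, which lie between positive constants when $\gamma/2\le\|\bm m\|\le1$. Because $U\ge\eps^{-2}$, Theorem \ref{thm:ineq}(a) gives $\|\bm g-\nabla\Psi(\bm m^*)\|\le K\eps^2$. Therefore,
\begin{align*}
c\|\bm m^*-\bm v\|^2&\le\{\nabla\Psi(\bm m^*)-\nabla\Psi(\bm v)\}\cdot(\bm m^*-\bm v)\\
&\le\{\nabla\Psi(\bm m^*)-\bm g\}\cdot(\bm m^*-\bm v)\ \le\ K\eps^2\|\bm m^*-\bm v\|.
\end{align*}
Here $c$ and $K$ depend on $\gamma$ but not on $K_2$. Choose $K_2>K/c$. Then the ball constraint in $\Theta'$ is slack, and (\ref{focB}) extends to all of $\Theta$ by convexity.

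Finally, $\min_i|v_i|\ge K_1\eps^{3/2}$, so $w_i^2\ge v_i^2/4\ge K_1/(4U)$ for all $i$. For large $K_1$, the right side of (\ref{key}) is at most one. Uniform continuity of $H$ on compact sets gives $H(\|\bm w\|,\rho_\kappa)\le1-\gamma/2$, so (\ref{key}) applies to every state. With (\ref{focB}), we obtain $\overline R(\delta^*)\le\tau^*\alpha(\bm m^*)\le\Vl\le V$, and equality holds throughout.
\end{proof}

\begin{Lemma}\label{lem:ties}
Let $\tau^*>0$ and $\bm m^*\in(-1,1)^n$. Let $\mathcal T$ be a compact convex set of odd rules, and let $\mathcal V\subset\mathbb R^{1+n}$ be compact and convex. Suppose that, for each $(\dot\tau,\dot{\bm m})\in\mathcal V$ and all small $t>0$, some $\delta_t\in\mathcal T$ satisfies
\[
(\tau^*+t\dot\tau)F_{\delta_t}(\bm m^*+t\dot{\bm m})\le\tau^*F_{\delta_t}(\bm m^*).
\]
Then there is $\delta^*\in\mathcal T$ such that $\dot\tau/\tau^*\le\bm g\cdot\dot{\bm m}$ on $\mathcal V$, where $\bm g=-\nabla F_{\delta^*}(\bm m^*)/F_{\delta^*}(\bm m^*)$.
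\end{Lemma}

\begin{proof}
For each direction, any limit point $\delta$ of $\delta_t$ satisfies $\dot\tau F_\delta(\bm m^*)+\tau^*\nabla F_\delta(\bm m^*)\cdot\dot{\bm m}\le0$. This expression is affine in $\delta$ and linear in the direction. By the minimax theorem, a single $\delta^*$ makes it nonpositive for all directions. Divide by $\tau^*F_{\delta^*}(\bm m^*)>0$.
\end{proof}

\begin{Lemma}\label{lem:design}
Under Assumption \ref{ass:design}, $\int G\,d\nu_n\to\int G\,d\nu$ for every continuous $G$ with compact support. In addition, $\int\sin^2(tM_{\bm b})\,d(\nu_n-\nu)\to0$ uniformly over $t\in[0,N^{3/4}]$ and $\bm b$ in any bounded set.
\end{Lemma}

\begin{proof}
In case (a), consider functions with $|G|\le1$ that are supported in a fixed ball. By dominated convergence, $E\int G\,d\nu_n=\sum_a\int G(a,y)f_a(hy)dy$ converges to $\int G\,d\nu$ uniformly in $G$. By Bernstein's inequality, a deviation of any fixed size from this mean has probability at most $2\exp(-cN)$, and $N$ is a positive power of $n$. The first claim follows by applying the Borel--Cantelli lemma to a countable dense family. For the second, take a union bound over a grid of mesh $1/N$ in $(t,\bm b)$. The grid has polynomially many points, and the integrand changes by $O(N^{-1/4})$ within a cell.

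In case (b), the sums are Riemann sums with spacing $(4+o(1))/N$, and the total variation of $\sin^2(tM_{\bm b})$ is $O(t)=o(N)$.
\end{proof}

\section*{Appendix 2: Proof of Theorem \ref{thm:ineq}}

All constants in this appendix depend only on $\gamma$, and $\eps$ is sufficiently small. Let $T=\bm w\cdot\bm S$, whose characteristic function is
\[
\psi_{\bm m}(u)=\prod_j\{\cos(uw_j)+\ii m_j\sin(uw_j)\}.
\]
Split the error probability as $F=F_1+F_2$, where
\[
F_1(\bm m)\equiv\frac12-\frac1\pi\int_0^{1/\eps}\frac{E_{\bm m}[\sin(uT)]}u\,du.
\]
Both parts are polynomials in $\bm m$, so they are also defined for complex $\bm m$. For real $\bm m=\bm m^*+\bm\Delta$, write
\[
A_1=\bm w\cdot\bm\Delta,\qquad A_2=\sum_jw_j^2\Delta_j^2,\qquad A=(A_1^2+A_2)^{1/2}.
\]
Steps 1--3 treat the region $A\le\eta$, for a small constant $\eta$. Step 4 treats the rest of the cube.

\medskip\noindent\emph{Step 1: Expansion of $F_1$.}
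Let $0\le u\le1/\eps$. The $j$th factor of $\psi_{\bm m^*}(u)$ differs from $\exp(\ii uw_j^2-u^2w_j^2/2)$ by at most $K(u+u^4)w_j^4$, and both have modulus at most $\exp(-cu^2w_j^2)$. Telescoping the products gives
\begin{equation}\label{cf}
\left|\psi_{\bm m^*}(u)-\exp(\ii u\sigma^2-u^2\sigma^2/2)\right|\le K\eps^2(u+u^4)\exp(-cu^2).
\end{equation}
We also have $|\psi_{\bm m^*}(u)|\le\exp(-cu^2)$. Evaluating the Gaussian integrals, we obtain $F_1(\bm m^*)=\Phi(-\sigma)+O(\eps^2)$. Likewise, each of
\begin{equation}\label{ints}
\frac1\pi\int_0^{1/\eps}\mathrm{Re}\,\psi_{\bm m^*}(u)\,du\qquad\text{and}\qquad\frac1\pi\int_0^{1/\eps}u\,\mathrm{Im}\,\psi_{\bm m^*}(u)\,du
\end{equation}
equals $\phi(\sigma)/\sigma+O(\eps^2)$. Denote the first of these by $I$.

Next, $\psi_{\bm m}(u)=\psi_{\bm m^*}(u)\prod_j(1+x_j)$, where $x_j=\Delta_j\zeta_j$ and
\[
\zeta_j=\frac{\ii\tan(uw_j)}{1+\ii m_j^*\tan(uw_j)},\qquad|\zeta_j|\le2u|w_j|,\qquad|\zeta_j-\ii uw_j|\le K(u^2+u^3)|w_j|^3.
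\]
The terms that are linear in $\bm\Delta$ give
\begin{equation}\label{grad}
\partial_jF_1(\bm m^*)=-Iw_j+O(|w_j|^3).
\end{equation}
Let $\ell=\sum_jx_j$. Since $\sum_j|w_j|^3|\Delta_j|\le\eps A$, we have $\ell=\ii uA_1+O(\eps(u^2+u^3)A)$. In particular, $|\ell|\le K(u+u^2)A$, and $\|\bm x\|\le2uA$. The quadratic term of the product is
\[
\frac12\Big(\ell^2-\sum_jx_j^2\Big)=-\frac{u^2}2(A_1^2-A_2)+O(\eps(u^3+u^6)A^2).
\]

To bound the terms of higher order, note that $|1+x|\le\exp(\mathrm{Re}\,x+|x|^2/2)$. For complex $t$, this implies
\[
\Big|\prod_j(1+tx_j)\Big|\le\exp(|t||\ell|+|t|^2\|\bm x\|^2/2).
\]
Put $\vartheta=|\ell|+\|\bm x\|$. The terms of order three and higher sum to at most $K\vartheta^3\exp(|\ell|+\|\bm x\|^2/2)$ in modulus. For $\vartheta\le1/2$, this follows from Cauchy's estimate on $|t|=1/\vartheta$. For $\vartheta>1/2$, it follows from the triangle inequality. The bound is at most $K(u+u^2)^3A^3\exp\{K\eta(u+u^2)\}$, whose integral against $\exp(-cu^2)/u$ is $O(A^3)$ when $\eta$ is small. Using (\ref{ints}), we conclude that, for $A\le\eta$,
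\begin{equation}\label{F1}
F_1(\bm m)-F_1(\bm m^*)-\nabla F_1(\bm m^*)\cdot\bm\Delta=\frac{\phi(\sigma)}{2\sigma}(A_1^2-A_2)+O((\eps+\eta)A^2).
\end{equation}

\medskip\noindent\emph{Step 2: Bounds on $F_2$.}
We show that $|F_2(\bm m^*)|+\|\nabla F_2(\bm m^*)\|\le K/U$ and that, for $\bm m\in[-1,1]^n$ with $A\le\eta$,
\begin{equation}\label{F2}
|F_2(\bm m)-F_2(\bm m^*)-\nabla F_2(\bm m^*)\cdot\bm\Delta|\le K\|\bm\Delta\|^2/U.
\end{equation}
Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let
\[
k(t)=\frac12-\frac1\pi\int_0^\infty\chi(u)\frac{\sin(ut)}u\,du.
\]
The derivative $k'$ is an even Schwartz function with integral $-1$. Hence, for every $W\ge2/\eps$ and every $\bm s$, including ties,
\[
|1-\delta(\bm s)-k(W\bm w\cdot\bm s)|\le K(1+W|\bm w\cdot\bm s|)^{-2}.
\]
Esseen's concentration inequality (Petrov, 1995, Chapter 1) states that a real random variable with characteristic function $\psi$ falls in any interval of length $1/W$ with probability at most $KW^{-1}\int_0^W|\psi(u)|du$, where $K$ is absolute. Summing over intervals bounds $E_{\bm m}|1-\delta(\bm S)-k(WT)|$. Comparing $E_{\bm m}[k(WT)]$ with $F_1(\bm m)$, we then obtain, for $\bm m\in[-1,1]^n$,
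\begin{equation}\label{smooth}
|F_2(\bm m)|\le\frac KW\int_0^W|\psi_{\bm m}(u)|\,du+\int_{1/\eps\le|u|\le W}\frac{|\psi_{\bm m}(u)|}{|u|}\,du.
\end{equation}

Now let $\bm m$ be complex, with $\max_j|m_j|\le1/3$ and $\|\bm m\|\le2$. For real $x$,
\[
|\cos x+\ii m_j\sin x|^2\le1-\tfrac89\sin^2x+2|m_j||\sin x|\le1-\tfrac13\sin^2x+2|m_j|^2.
\]
Thus $|\psi_{\bm m}(u)|\le K\exp\{-\frac16\sum_j\sin^2(uw_j)\}$. By regularity,
\begin{equation}\label{decay}
|\psi_{\bm m}(u)|\le K\exp(-c\min\{u^2,\eps^{-2}\})\qquad\text{for }|u|\le U.
\end{equation}
Furthermore, $|p_{\bm m}(\bm s)|=\Gamma p_{\bm m'}(\bm s)$, where
\[
m_j'=\frac{|1+m_j|-|1-m_j|}{|1+m_j|+|1-m_j|},\qquad\Gamma=\prod_j\frac{|1+m_j|+|1-m_j|}2\le\prod_j(1+|m_j|^2)^{1/2}\le\exp(2).
\]
The vector $\bm m'$ is real with $|m_j'|\le|m_j|$, so it also satisfies (\ref{decay}). Inequality (\ref{smooth}) remains valid for the complex vector $\bm m$ if $\psi_{\bm m}$ is replaced with $\Gamma\psi_{\bm m'}$ in the first integral. Taking $W=U\le\eps^{-3}$, we find that $|F_2(\bm m)|\le K/U$ for all such complex $\bm m$.

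For any real unit vector $\bm e$, the polynomial $t\mapsto F_2(\bm m^*+t\bm e)$ is therefore bounded by $K/U$ on the disc $|t|\le1/4$. Cauchy's estimate gives the claimed bounds at $\bm m^*$, and it gives (\ref{F2}) when $\|\bm\Delta\|\le1/8$.

When $\|\bm\Delta\|>1/8$, it remains only to show that $|F_2(\bm m)|\le K\|\bm\Delta\|^2/U$. For real $\bm m$,
\[
|\psi_{\bm m}(u)|\le\exp\Big\{-\frac12\sum_j(1-m_j^2)\sin^2(uw_j)\Big\}.
\]
Because $\sum_jw_j^2m_j^2\le(\eta+\eps)^2\le\gamma^2/2$, this is at most $\exp(-cu^2)$ for $|u|\le2/\eps$. There are two cases.
\begin{itemize}
\item If $\|\bm m\|^2\le\gamma/(2\eps^2)$, then (\ref{nonlattice}) implies (\ref{decay}). Hence (\ref{smooth}) with $W=U$ gives $|F_2(\bm m)|\le K/U$.
\item Otherwise, $\|\bm\Delta\|\ge c/\eps$. Hence (\ref{smooth}) with $W=2/\eps$ gives $|F_2(\bm m)|\le K\eps\le K\eps^3\|\bm\Delta\|^2\le K\|\bm\Delta\|^2/U$.
\end{itemize}
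This proves (\ref{F2}). We now have $F(\bm m^*)=\Phi(-\sigma)+O(\eps^2+1/U)$. Part (a) follows from (\ref{grad}) with $\lambda=I/F(\bm m^*)$ and $\bm g^{(2)}=-\nabla F_2(\bm m^*)/F(\bm m^*)$.

\medskip\noindent\emph{Step 3: Part (b) when $A\le\eta$.}
Let $\omega=\|\bm\Delta\|^2/U$. Part (a) and $1/U\le\eps$ give
\[
\bm g\cdot\bm\Delta=\lambda A_1+O(\eps A+\sqrt{\eps\omega}).
\]
If $\omega>1$, the left side of (\ref{key}) is at most $K\omega$, and (\ref{key}) holds after increasing $K$. Suppose that $\omega\le1$, so that $|\bm g\cdot\bm\Delta|\le K(\eta+\sqrt\eps)<1$. By (\ref{F1}) and (\ref{F2}),
\[
\frac{F(\bm m)}{F(\bm m^*)}=1-\bm g\cdot\bm\Delta+\frac\lambda2(A_1^2-A_2)+O((\eps+\eta)A^2+\omega).
\]
Multiply by $1+\bm g\cdot\bm\Delta$, and apply $(x+y)^2\ge\frac34x^2-3y^2$ to $(\bm g\cdot\bm\Delta)^2$. The left side of (\ref{key}) is then at most
\[
1-\Big(\frac34\lambda^2-\frac\lambda2\Big)A_1^2-\frac\lambda2A_2+K(\eta+\sqrt\eps)A^2+K\omega.
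\]
Since $\Lambda(\sigma)>\sigma$ on $[\gamma,1]$, we have $\lambda\ge1$ for small $\eps$. We can therefore fix $\eta$ so that the last expression is at most $1-A^2/8+K\omega$ for all small $\eps$. This proves (\ref{key}) for $A\le\eta$.

\medskip\noindent\emph{Step 4: Part (b) when $A>\eta$.}
By part (a), $|(\bm g-\lambda\bm w)\cdot\bm\Delta|\le K\eps+K\omega$. Also, $A_2\le4$. It therefore suffices to show that
\begin{equation}\label{global}
(1+\lambda A_1)_+F(\bm m)/F(\bm m^*)\le1-c
\end{equation}
for some $c>0$ and all small $\eps$. If this fails, there is a sequence of instances with $\eps\to0$ along which the left side has limit inferior at least one. Pass to a subsequence on which $\|\bm w\|$, $\rho_{\bm w}(\bm m)$, and $\bm w\cdot\bm m/\|\bm w\|$ converge, with limits $\sigma\in[\gamma,1]$, $\rho\in[0,1]$, and $y\in[-\infty,\infty]$. Then
\[
A_1\to\sigma(y-\sigma),\qquad A_2\to\sigma^2(1-\rho^2),\qquad\lambda\to\Lambda(\sigma)/\sigma.
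\]
Because $A>\eta$, we have $(y,\rho)\ne(\sigma,1)$. By the Lindeberg theorem, $T-\bm w\cdot\bm m$ converges in distribution to $N(0,\sigma^2\rho^2)$, which may be degenerate.
\begin{itemize}
\item If $y=-\infty$, the left side of (\ref{global}) is eventually zero. If $y=+\infty$, it tends to zero by Chebyshev's inequality.
\item If $0<y<\infty$, it tends to $\{1+\Lambda(\sigma)(y-\sigma)\}_+\Phi(-y/\rho)/\Phi(-\sigma)$, which is read as zero if $\rho=0$. This is less than one by (\ref{gauss}), since $\rho\le1$ and $(y,\rho)\ne(\sigma,1)$.
\item If $-\infty<y\le0$, then eventually $\bm w\cdot\bm m<\gamma$. The hypothesis and the continuity of $H$ give $H(\sigma,\rho)\le1-\gamma$. The limit superior of the left side is at most $H(\sigma,\rho)$. For $\rho>0$, take $x=-y/\rho$ in (\ref{H}), and for $\rho=0$, use $F\le1$.
\end{itemize}
Each case gives a contradiction. Hence (\ref{global}) holds, and the proof is complete. \hfill$\square$

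\clearpage
\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aradillas Fern\'andez, A., J. Blanchet, J. L. Montiel Olea, C. Qiu, J. Stoye, and L. Tan (2025): ``$\epsilon$-Minimax Solutions of Statistical Decision Problems,'' arXiv:2509.08107.
\item Armstrong, T. B., and M. Koles\'ar (2018): ``Optimal Inference in a Class of Regression Models,'' \emph{Econometrica}, 86, 655--683.
\item Canner, P. L. (1970): ``Selecting One of Two Treatments When the Responses Are Dichotomous,'' \emph{Journal of the American Statistical Association}, 65, 293--306.
\item Donoho, D. L. (1994): ``Statistical Estimation and Optimal Recovery,'' \emph{Annals of Statistics}, 22, 238--270.
\item Donoho, D. L., and M. G. Low (1992): ``Renormalization Exponents and Optimal Pointwise Rates of Convergence,'' \emph{Annals of Statistics}, 20, 944--970.
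\item Guggenberger, P., and J. Huang (2025): ``On the Numerical Approximation of Minimax Regret Rules via Fictitious Play,'' arXiv:2503.10932.
\item Hoeffding, W. (1956): ``On the Distribution of the Number of Successes in Independent Trials,'' \emph{Annals of Mathematical Statistics}, 27, 713--721.
\item Ishihara, T. (2023): ``Bandwidth Selection for Treatment Choice with Binary Outcomes,'' arXiv preprint.
\item Ishihara, T., and T. Kitagawa (2021): ``Evidence Aggregation for Treatment Choice,'' arXiv:2108.06473.
\item Ishihara, T., M. Sawada, and K. Yata (2025): ``Optimal Estimation for Regression Discontinuity Design with Binary Outcomes,'' arXiv:2509.18857.
\item Montiel Olea, J. L., C. Qiu, and J. Stoye (2026): ``Decision Theory for Treatment Choice Problems with Partial Identification,'' \emph{Review of Economic Studies}, forthcoming; arXiv:2312.17623.
\item Petrov, V. V. (1995): \emph{Limit Theorems of Probability Theory}, Oxford University Press.
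\item Qiu, C., and J. Stoye (2026): ``Statistical Decisions and Partial Identification: With Application to Boundary Discontinuity Design,'' arXiv:2601.17648.
\item Sacks, J., and D. Ylvisaker (1978): ``Linear Estimation for Approximately Linear Models,'' \emph{Annals of Statistics}, 6, 1122--1137.
\item Schlag, K. H. (2006): ``ELEVEN -- Tests Needed for a Recommendation,'' European University Institute Working Paper ECO 2006/2.
\item Stoye, J. (2009): ``Minimax Regret Treatment Choice with Finite Samples,'' \emph{Journal of Econometrics}, 151, 70--81.
\item Stoye, J. (2012): ``Minimax Regret Treatment Choice with Covariates or with Limited Validity of Experiments,'' \emph{Journal of Econometrics}, 166, 138--156.
\item Yata, K. (2021): ``Optimal Decision Rules Under Partial Identification,'' arXiv:2111.04926.
\end{list}

\end{document}
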